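# Posterior-Weighted Cross-Validation for Mixtures of Regressions with a Single Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang and Yao (2017) choose the bandwidth of their single-index mixture regressions by a cross-validation criterion that predicts each held-out response using its own posterior classification probabilities. We ask what this criterion selects. We consider smooth models with distinct components, a trimmed criterion, and local likelihood estimates whose global parameters do not depend on the bandwidth. The bandwidth is searched below a small fixed limit.

The smoothing bias enters the criterion linearly, through a term $Ah^2$. If $A<0$, the selected bandwidth does not tend to zero and the estimate is inconsistent. If $A>0$, the bandwidth is $O_p(n^{-1/3})$, with an explicit limit. The optimal order $n^{-1/5}$ is missed in both cases, whereas likelihood cross-validation attains it. For mixtures of single-index models, $A\ne0$ on an open dense set of curves. For two parallel linear components with equal variances, every nonconstant proportion function gives $A<0$, provided the index density and the trimming weight are flat where it varies. Finally, on Gaussian single-index data without clusters and at a bandwidth proportional to $n^{-1/5}$, the criterion prefers two components to one with probability tending to one.

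## 1 Introduction

Semiparametric mixtures of regressions cluster a heterogeneous population while letting the component proportions, means or variances be unspecified smooth functions (Huang and Yao, 2012; Huang, Li and Wang, 2013). To accommodate several predictors, Xiang and Yao (2017) introduced the *mixture of single-index models* (MSIM)
$$
Y\mid x\sim\sum_{j=1}^k\pi_j(\alpha^Tx)\,N\{m_j(\alpha^Tx),\sigma_j^2(\alpha^Tx)\},
$$
and the *mixture of regression models with varying single-index proportions* (MRSIP)
$$
Y\mid x\sim\sum_{j=1}^k\pi_j(\alpha^Tx)\,N(\beta_{j0}+x^T\beta_j,\sigma_j^2).
$$

Their asymptotic theory treats the bandwidth $h$ as given. In their numerical work, they select it by minimizing $\sum_t(Y_t-\hat y_t)^2$ over held-out observations, where
$$
\hat y_t=\sum_{j=1}^k\hat p_{tj}\,\hat m_j. \tag{1.1}
$$
Here $\hat m_j$ is the fitted mean of component $j$ at $x_t$, and $\hat p_{tj}$ is the fitted probability of that component given both $x_t$ and $Y_t$. They report that likelihood cross-validation gave similar results.

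The prediction (1.1) depends on the response that it predicts. Let $\mathcal C$ be the component label. At the true parameters, conditioning on $(x,Y)$ gives
$$
E(Y-\hat y)^2=E\sigma^2_{\mathcal C}-E\operatorname{Var}(m_{\mathcal C}\mid x,Y).
$$
When the means differ, this is smaller than the error of predicting $Y$ by the mean of its true component. A downward shift that is constant in $h$ would not affect bandwidth selection. The question is whether the selection is affected.

In this article, we show that it is. Under the regularity conditions of Section 2, the leading part of the criterion that depends on $h$ is
$$
Ah^2+\frac{B}{Nh},
$$
where $N$ is the training size. The usual squared bias of order $h^4$ is dominated by a term of order $h^2$, which can have either sign. We derive the resulting dichotomy for the selected bandwidth and show that $A\neq 0$ generically in the MSIM. We also find the sign of $A$ for a class of two-component models, and examine the criterion as a way of choosing between one and two components.

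For ordinary kernel regression and single-index regression, cross-validation is asymptotically optimal (Härdle and Marron, 1985; Härdle, Hall and Ichimura, 1993). General optimality results for likelihood cross-validation are given by van der Laan, Dudoit and Keleş (2004). Well-known failures come from tail behavior (Hall, 1987) or dependent errors (Hart, 1991), neither of which is present here.

Related cautions are also known. Hoshikawa (2013) stresses that prediction in mixture regression must infer membership from the covariates. Held-out $k$-means error tends to decrease with $k$ (Hastie, Tibshirani and Friedman, 2009, Section 14.3.11), and Gneiting and Raftery (2007) discuss the dangers of improper scores. We know of no earlier analysis of the bandwidth selected by (1.1).

Section 2 gives the general results, and Section 3 treats varying proportions. Section 4 considers data without clusters, and Section 5 is a discussion. All proofs are in the Appendix.

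## 2 Cross-Validation for the Two Models

### 2.1 Model Definition and Conditions

Let $W_i=(x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $W=(x,Y)$, and let $Z=\alpha^Tx$ with $\|\alpha\|=1$. We treat both models together by separating a global parameter $\lambda$, with true value $\lambda_0$, from a local parameter $\theta(z)\in\mathbb R^d$.

- In the MSIM, $\lambda=\alpha$ and $\theta=(\pi_1,\dots,\pi_{k-1},m_1,\dots,m_k,\sigma_1^2,\dots,\sigma_k^2)$.
- In the MRSIP, $\lambda$ consists of $\alpha$, the regression coefficients and the variances, and $\theta=(\pi_1,\dots,\pi_{k-1})$.

Write $\psi_\theta(y\mid x)$ for the mixture density and $p_j(\theta;W)$ for the posterior probabilities. Define
$$
\ell(\theta;W)=\log\psi_\theta(Y\mid x),\qquad S(\theta;W)=\Big\{Y-\sum_jp_j(\theta;W)m_j\Big\}^2,
$$
where $m_j=\beta_{j0}+x^T\beta_j$ in the MRSIP. Dependence on $\lambda$ is suppressed.

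The local parameter is fitted in a compact set $\Theta$ on which proportions and variances are positive. In the MSIM, $\Theta$ is invariant under relabelling. We use a kernel $K$, a trimming weight $w$, and the following conditions.

**(C1)** The predictor $x$ has a $C^\infty$ density with compact support. The curve $\theta(\cdot)$ is $C^\infty$, and all proportions and variances are positive. The weight $w\ge0$ is $C^\infty$ and not identically zero. It is supported in the interior of a compact interval $\mathcal Z$ on which the density $f$ of $Z$ is positive.

**(C2)** For each $z\in\mathcal Z$, $\theta(z)$ is interior to $\Theta$ and the $k$ component distributions are distinct. In the MRSIP, distinctness is required only with positive probability given $Z=z$.

**(C3)** $K$ is a symmetric Lipschitz density supported on $[-1,1]$.

**(C4)** The sample is split, independently of the data, into a fixed number $L\ge2$ of equal folds $\mathcal T_l$. The estimate $\tilde\lambda_l$ is computed without $\mathcal T_l$, and $\tilde\lambda$ is computed from all the data. These estimates are root-$n$ consistent and do not depend on $h$.

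### 2.2 Estimation Procedure

Put $K_h(u)=K(u/h)/h$ and $N=n(1-1/L)$. With $\lambda=\tilde\lambda_l$, let
$$
\hat\theta_{h,l}(z)\in\arg\max_{\theta\in\Theta}\sum_{i\notin\mathcal T_l}K_h(\tilde\alpha_l^Tx_i-z)\,\ell(\theta;W_i).
$$
Let $\hat\theta_h$ be the corresponding full-sample estimate. For the MSIM, this is the one-step local likelihood estimate of Xiang and Yao (2017). Their criterion, with trimming, is
$$
CV(h)=\frac1n\sum_{l=1}^L\sum_{t\in\mathcal T_l}w(\tilde\alpha_l^Tx_t)\,S\{\hat\theta_{h,l}(\tilde\alpha_l^Tx_t);W_t\}. \tag{2.1}
$$
Replacing $S$ by $-\ell$ gives the likelihood criterion $CV^*(h)$.

Fix $\delta\in(0,2/3)$ and $\bar h>0$. Let $\hat h$ and $\hat h^*$ minimize $CV$ and $CV^*$ over $\mathcal H_n=[n^{-1+\delta},\bar h]$.

### 2.3 Asymptotic Properties

Let $\nabla$ denote differentiation in $\theta$, and let $q=\nabla\ell$. Put $\kappa_2=\int u^2K(u)\,du$ and $\nu_0=\int K^2$. With derivatives evaluated at $\theta(z)$ and $\lambda_0$, define
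$$
\mathcal I(z)=-E(\nabla q\mid Z=z),\qquad g(z)=E(\nabla S\mid Z=z),\qquad G(z)=E(\nabla^2S\mid Z=z),
$$
$$
b(z)=\frac{\kappa_2}{2f(z)}\,\mathcal I^{-1}(z)\,\frac{\partial^2}{\partial u^2}\Big[f(u)E\{q(\theta(z);W)\mid Z=u\}\Big]_{u=z},
$$
$$
\zeta(z)=\mathcal I^{-1}(z)\,E\Big\{(\nabla q)\mathcal I^{-1}q+\tfrac12\sum_{r,s}(\mathcal I^{-1})_{rs}\,\partial_r\partial_sq\ \Big|\ Z=z\Big\}.
$$
Here $h^2b$ is the usual smoothing bias, and $\zeta$ is the likelihood bias of Cox and Snell (1968). Set
$$
A=\int g^Tb\,fw,\qquad B=\nu_0\int\Big\{g^T\zeta+\tfrac12\operatorname{tr}(G\mathcal I^{-1})\Big\}w,
$$
$$
D=\int b^T\mathcal I b\,fw,\qquad V=\nu_0\,d\int w .
$$
We measure accuracy by
$$
ISE(h)=\int(\hat\theta_h-\theta)^T\mathcal I\,(\hat\theta_h-\theta)\,fw ,
$$
using the most favorable labelling at each $z$ in the MSIM.

**Theorem 2.1.** *Assume (C1)–(C4). There are constants $h_0,C>0$, and random variables $C_n$ and $\epsilon_n=o_p(1)$ not depending on $h$, such that for all $h\in[n^{-1+\delta},h_0]$,*
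$$
\Big|CV(h)-C_n-Ah^2-\frac B{Nh}\Big|\le Ch^4+\epsilon_n\Big(h^2+\frac1{nh}\Big), \tag{2.2}
$$
$$
\Big|ISE(h)-Dh^4-\frac V{nh}\Big|\le Ch^6+\epsilon_n\Big(h^4+\frac1{nh}\Big). \tag{2.3}
$$

The term $Ah^2$ arises because the true parameter need not be a stationary point of the expected loss, so that $g$ need not vanish. Its sign determines the behavior of $\hat h$.

**Theorem 2.2.** *Assume (C1)–(C4), and let $\bar h$ be a sufficiently small constant.*

*(a) If $A<0$, there is $c>0$ such that*
$$
P\{\hat h\ge\bar h/2\ \text{ and }\ ISE(\hat h)\ge c\}\to1 .
$$

*(b) If $A>0$, then*
$$
N^{1/3}\hat h\ \xrightarrow{P}\ \Big\{\frac{\max(B,0)}{2A}\Big\}^{1/3}.
$$

*In both cases, for some $c>0$ and with probability tending to one,*
$$
\frac{ISE(\hat h)}{\inf_{h\in\mathcal H_n}ISE(h)}\ge c\,n^{2/15}.
$$

In case (a), $\hat h$ stays away from zero for every larger $\bar h$ as well. The undersmoothing rule $\hat h\,n^{-2/15}$ used by Xiang and Yao then still oversmooths relative to $n^{-1/5}$. The next theorem shows that the excluded case $A=0$ is exceptional.

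**Theorem 2.3.** *Consider the MSIM with $k\ge2$. Fix $\alpha$, the design, $w$ and $K$ as in (C1) and (C3). Give the smooth curves on $\mathcal Z$ with positive proportions, positive variances and distinct components the $C^2$ topology. Then $\{A\ne0\}$ is open and dense. The open sets $\{A<0\}$ and $\{A>0,\ B>0\}$ are both nonempty.*

For comparison, likelihood cross-validation behaves in the classical way.

**Theorem 2.4.** *Assume (C1)–(C4) and $D>0$, which holds whenever $A\ne0$. For a sufficiently small constant $\bar h$,*
$$
N^{1/5}\hat h^*\xrightarrow{P}\Big(\frac V{4D}\Big)^{1/5},\qquad \frac{ISE\{(N/n)^{1/5}\hat h^*\}}{\inf_{h\in\mathcal H_n}ISE(h)}\xrightarrow{P}1 .
$$

## 3 Mixtures with Varying Single-Index Proportions

### 3.1 Model Definition and the Criterion

Consider the MRSIP with $k=2$ and true variances $\sigma_1^2=\sigma_2^2=\sigma^2$. Write $\pi=\pi_1$, and let $\Delta=m_1-m_2$ be the gap between the two regression functions at $x$.

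Let $p_u$ be the posterior probability of the first component when its proportion is fitted as $u$. Since $\partial p_u/\partial y=\Delta p_u(1-p_u)/\sigma^2$, the identity of Stein (1981) gives
$$
E\{S(u;W)\mid x\}=\sigma^2+\Delta^2E\{(1_{\mathcal C=1}-p_u)^2\mid x\}-2\Delta^2E\{p_u(1-p_u)\mid x\}. \tag{3.1}
$$
The second term is a Brier score and is minimized at the true proportion. The third is a covariance penalty in the sense of Efron (2004), and it rewards uncertain classifications. Oversmoothing the proportion function can earn this reward.

### 3.2 Estimation Procedure

The modified EM algorithm of Huang and Yao (2012) and Xiang and Yao (2017) uses one E-step for all values of $z$. Its limit need not be the local likelihood maximizer, so we treat it separately.

**Algorithm 3.1.** Fix $\lambda$ at the estimate in (C4), and use the training observations whose estimated index $Z_i$ lies in $\mathcal Z$. Start from any function $u$ with values in $[\varepsilon,1-\varepsilon]$, where $\varepsilon>0$ is fixed. Iterate $u\mapsto\mathcal Mu$, where
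$$
(\mathcal Mu)(z)=\frac{\sum_iK_h(Z_i-z)\,p_{u(Z_i)}(W_i)}{\sum_iK_h(Z_i-z)},\qquad z\in\mathcal Z .
$$

### 3.3 Asymptotic Properties

**Theorem 3.1.** *Assume (C1)–(C4) for the two-component MRSIP with equal true variances. Suppose that $\Delta$ is independent of $Z$, that $\pi'w\not\equiv0$, and that*
$$
(\pi-\tfrac12)\,\pi'\,(f'w-fw')\le0\quad\text{on }\mathcal Z. \tag{3.2}
$$

*(a) Then $A<0$, so Theorem 2.2(a) applies. The same holds for a two-component MSIM with this proportion function, constant distinct true means and a common constant true variance.*

*(b) Let $\bar h$ be a sufficiently small constant. With probability tending to one, Algorithm 3.1 converges for every $h\in\mathcal H_n$ to a limit that does not depend on the starting function. If these limits are used in (2.1), and $\hat\pi_h$ is the full-sample limit, then for some $c>0$,*
$$
P\Big\{\hat h\ge\bar h/2\ \text{ and }\int(\hat\pi_{\hat h}-\pi)^2fw\ge c\Big\}\to1 .
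$$

The independence condition holds for parallel regression functions. Condition (3.2) holds whenever $f$ and $w$ are constant where $\pi$ varies. In that setting, the failure occurs for every shape of $\pi$ and every nonzero separation of the components.

## 4 Data without Clusters

Xiang and Yao (2017) also compare models by cross-validated prediction error, without specifying the predictor used for the mixtures. The following result shows that (1.1) is unsuitable for this purpose.

**Theorem 4.1.** *Let $Y\mid x\sim N\{m(Z),\sigma^2(Z)\}$, and assume (C1), (C3) and (C4). Let $\mathcal K\subset\mathbb R\times(0,\infty)$ be compact, with $(m(z),\sigma^2(z))$ in its interior for all $z\in\mathcal Z$. Fix $c_0>0$ and $0<\varepsilon<1/2$, and take $h=c_0n^{-1/5}$.*

*Let $CV_2$ be (2.1) for the two-component MSIM fitted over $[\varepsilon,1-\varepsilon]\times\mathcal K^2$, and let $CV_1$ be (2.1) for the one-component fit over $\mathcal K$. Let $CV_0$ be the same weighted squared error for the true regression function. Then, for some $c>0$,*
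$$
P\{CV_2\le\min(CV_0,CV_1)-c\,n^{-1/5}\}\to1 .
$$

Thus a spurious second component appears to predict better than the true conditional mean.

## 5 Discussion

For generic mixtures of single-index models satisfying our conditions, the posterior-weighted criterion and the likelihood criterion select bandwidths of different orders. Only the second gives the optimal order. The difference may be hard to see in moderate samples, because $g$ tends to zero as the components move apart. Our results therefore do not conflict with good simulation results for well-separated clusters.

Several cases remain open. In fully iterated backfitting, the global parameters depend on $h$, and their bias may change the coefficient of $h^2$. Removing the trimming may also change it. We have analyzed the modified EM limit only in the setting of Section 3.

## Appendix: Proofs

Throughout, $c$ and $C$ denote positive constants, and $e=(Nh)^{-1/2}$. Write $X\prec a$, or $X=O_\prec(a)$, if
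$$
P(\sup|X|/a>n^\epsilon)=O(n^{-M})\quad\text{for all }\epsilon,M>0 .
$$
The supremum is over the parameters present: $\lambda$ near $\lambda_0$, $h\in[n^{-1+\delta},h_0]$, $z\in\mathcal Z$ and $\theta\in\Theta$.

The functions $\ell$, $S$ and their derivatives are bounded by polynomials in $|Y|$, and $\max_i|Y_i|\prec1$. The explicit sums below are Lipschitz in the parameters, with constants $O_\prec(n^C)$. For such sums, Markov's inequality on a polynomially fine grid shows that uniform bounds $\|X\|_r=O(a)$ for all $r$ imply $X\prec a$.

We use two standard inequalities (Hall and Heyde, 1980, Chapter 2). For independent centered $X_i$ and $r\ge2$, Rosenthal's inequality states that
$$
E\Big|\sum X_i\Big|^r\le C_r\Big\{\Big(\sum EX_i^2\Big)^{r/2}+\sum E|X_i|^r\Big\}.
$$
It shows that centered kernel averages have $L^r$ norm $O(e)$.

Next, let $F$ be a function of independent observations, and let $F^{(i)}$ be its value after the $i$th is replaced by an independent copy. Burkholder's and Minkowski's inequalities give
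$$
\|F-EF\|_r\le C_r\Big(\sum_i\|F-F^{(i)}\|_r^2\Big)^{1/2}. \tag{A.1}
$$

### A.1 Proof of Theorem 2.1

We work with one fold and treat $\lambda$ as a free parameter, with $Z$ denoting the corresponding index. All bounds are uniform in $\lambda$, so its estimate can be substituted at the end. Steps 1–3 also apply with $-\ell$ in place of $S$.

**Step 1: the population maximizer.** Let $f_\lambda$ be the density of $Z$, and put
$$
\Lambda(\theta;\lambda,z,h)=\int K(u)\,f_\lambda(z+hu)\,E\{\ell(\theta;W)\mid Z=z+hu\}\,du .
$$
By (C1), this function is smooth in all its arguments. It is even in $h$.

Nonzero polynomial multiples of distinct normal densities are linearly independent, as their behavior at infinity shows. Hence, at $(\lambda,h)=(\lambda_0,0)$, the maximizer is $\theta(z)$, uniquely up to labels, and the Hessian $-f(z)\mathcal I(z)$ is negative definite.

By compactness and the implicit function theorem, for $(\lambda,h)$ near $(\lambda_0,0)$ the maximizer $\theta_{\lambda,h}(z)$ is unique up to labels, smooth, and even in $h$. Differentiating its score equation gives
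$$
\theta_{\lambda,h}=\theta_{\lambda,0}+h^2b_\lambda+O(h^4),\qquad b_{\lambda_0}=b. \tag{A.2}
$$

**Step 2: the local estimate.** With derivatives evaluated at $\theta_{\lambda,h}(z)$, put
$$
Q=-E\{K_h(Z-z)\nabla q\},\qquad T=E\{K_h(Z-z)\nabla^2q\},
$$
$$
U=\frac1N\sum_iK_h(Z_i-z)q(W_i),\qquad J=\frac1N\sum_iK_h(Z_i-z)\nabla q(W_i)+Q .
$$
Both $U$ and $J$ are centered.

The averaged local likelihood and its first four derivatives differ from those of $\Lambda$ by $O_\prec(e)$. After relabelling, its global maximizer therefore lies in a fixed neighborhood of $\theta_{\lambda,h}(z)$ where it is strongly concave. It follows that $\hat\theta-\theta_{\lambda,h}\prec e$. Expanding the score equation gives
$$
\hat\theta-\theta_{\lambda,h}=\xi_1+\xi_2+O_\prec(e^3), \tag{A.3}
$$
where
$$
\xi_1=Q^{-1}U,\qquad \xi_2=Q^{-1}\big\{J\xi_1+\tfrac12T[\xi_1,\xi_1]\big\}.
$$

**Step 3: the held-out loss.** Let $\mathbb P$ denote the average over the test fold. By (A.3), the weighted test loss is $F_0+F_1+F_2+O_\prec(e^3)$, where
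$$
F_0=\mathbb P(wS),\qquad F_1=\mathbb P(w\nabla S^T\xi_1),\qquad F_2=\mathbb P\big[w\{\nabla S^T\xi_2+\tfrac12\xi_1^T\nabla^2S\,\xi_1\}\big].
$$
Here $S$ and its derivatives are evaluated at $\theta_{\lambda,h}(Z_t)$.

*The term $F_0$.* Put
$$
\rho_\lambda(h)=E\big[w(Z)\{S(\theta_{\lambda,h}(Z);W)-S(\theta_{\lambda,0}(Z);W)\}\big].
$$
The variable inside the expectation has $L^r$ norm $O(h^2)$. Hence
$$
F_0=F_0|_{h=0}+\rho_\lambda(h)+O_\prec(h^2n^{-1/2}).
$$

*The term $F_1$.* Its conditional mean given the training data is $\bar F_1=N^{-1}\sum_i\varphi_h(W_i)$, where
$$
\varphi_h(W_i)=\int K(u)\,a_h(Z_i+hu)^Tq\{\theta_{\lambda,h}(Z_i+hu);W_i\}\,du,
$$
$$
a_h(z)=w(z)f_\lambda(z)\,Q^{-1}(z)\,E(\nabla S\mid Z=z).
$$
The variable $\varphi_h(W_i)$ is centered. It is smooth and even in $h$, so $\|\varphi_h-\varphi_0\|_r=O(h^2)$. Thus
$$
\bar F_1=N^{-1}\sum_i\varphi_0(W_i)+O_\prec(h^2n^{-1/2}).
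$$

Replacing a test observation changes $F_1-\bar F_1$ by $O(e/n)$ in $L^r$, because $\|\xi_1\|_r=O(e)$. Each training observation contributes $1/N$ times a centered kernel average over the test fold, so replacing it also has effect $O(e/n)$. By (A.1), $F_1-\bar F_1\prec e\,n^{-1/2}$.

*The term $F_2$.* Its summands are quadratic in $(U,J)$. Replacing a test observation changes $F_2$ by $O(e^2/n)$ in $L^r$.

Replacing a training observation changes $(U,J)$ by at most $(nh)^{-1}$ times a polynomial in the old and new responses. It does so only within distance $h$ of the old or new index value. Condition on these two observations and on the test fold, and apply Minkowski's inequality. Each affected summand changes by $O\{e/(nh)\}$, up to polynomial factors in the responses. By Rosenthal's inequality, the fraction of affected test observations, weighted by those factors, has $L^r$ norm $O(h)$.

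The total change is therefore $O(e/n)$ in $L^r$, and (A.1) gives $F_2-EF_2\prec e\,n^{-1/2}$.

Since $U$ and $J$ are centered, only diagonal terms contribute to $EF_2$. Thus $EF_2=\{B_\lambda+O(h)\}/(Nh)$, with $B_\lambda$ continuous in $\lambda$. At $\lambda_0$,
$$
E\xi_1\xi_1^T=\frac{\nu_0\mathcal I^{-1}+O(h)}{Nhf},\qquad E\xi_2=\frac{\nu_0\zeta+O(h)}{Nhf},
$$
so $B_{\lambda_0}=B$.

Collecting terms, the test loss equals
$$
C_n(\lambda)+\rho_\lambda(h)+\frac{B_\lambda}{Nh}+O_\prec\big(h^2n^{-1/2}+n^{-1}h^{-1/2}+e^3\big), \tag{A.4}
$$
where $C_n(\lambda)$ does not depend on $h$.

The three terms in the remainder are at most $Cn^{-c}\{h^4+(nh)^{-1}\}$. For $h\le n^{-1/10}$, the first two are at most $h^{1/2}\{h^4+(nh)^{-1}\}$. For larger $h$, they are at most $n^{-3/10}h^4$. For the third, use $e\le Cn^{-\delta/2}$.

By (A.2), $\rho_\lambda(h)=A_\lambda h^2+O(h^4)$, where $A_\lambda$ is continuous and $A_{\lambda_0}=A$. Substituting $\tilde\lambda_l$ and averaging over folds proves (2.2).

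**Step 4: the integrated error.** Apply (A.3) to the full sample. Then
$$
\hat\theta_h-\theta=(\theta_{\tilde\lambda,h}-\theta_{\tilde\lambda,0})+\xi_1+O_\prec(e^2)+O_p(n^{-1/2}).
$$
The last two terms are uniformly $o_p(h^2+e)$.

In the norm defining $ISE$, the square of the first term is $\{D+o_p(1)\}h^4+O(h^6)$. For fixed $\lambda$, its inner product with $\xi_1$ is a centered average of variables with $L^r$ norm $O(h^2)$. This inner product is therefore $O_\prec(h^2n^{-1/2})$.

The squared norm of $\xi_1$ has mean $\{V_\lambda+O(h)\}/(nh)$, where $V_\lambda$ is continuous and $V_{\lambda_0}=V$. Replacing one observation changes it by $O(e/n)$ in $L^r$, so its fluctuation is $O_\prec(en^{-1/2})$ by (A.1). This proves (2.3). ∎

### A.2 Proofs of Theorems 2.2 and 2.4

If $A\ne0$, then $bw\not\equiv0$, so $D>0$. Choose $\bar h\le h_0$ with $C\bar h^2\le\min(|A|,D)/4$, where $C$ is the constant in Theorem 2.1.

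Suppose $A<0$. By (2.2),
$$
CV(\bar h)-C_n\le-\tfrac34|A|\bar h^2+o_p(1),\qquad \inf_{h\le\bar h/2}CV(h)-C_n\ge-\tfrac5{16}|A|\bar h^2+o_p(1).
$$
Hence $\hat h\ge\bar h/2$ with probability tending to one, and (2.3) gives (a).

Suppose $A>0$, and write $h=uN^{-1/3}$. For a large constant $M$ and all $u\ge M$, (2.2) gives $CV(h)-C_n\ge Ah^2/2$ with probability tending to one. This exceeds the value at $u=1$. For $u\le M$, uniformly,
$$
N^{2/3}\{CV(h)-C_n\}=Au^2+B/u+o_p(1)(u^2+1/u).
$$
If $B>0$, the minimizer converges to $(B/2A)^{1/3}$. If $B\le0$, then $Au^2+B/u$ is strictly increasing. For each $\eta>0$, the value at $\eta/2$ is then below all values on $[\eta,M]$ with probability tending to one. This proves (b).

By (2.3), $\inf ISE$ has exact order $n^{-4/5}$, whereas $ISE(\hat h)\ge cn^{-2/3}$ in both cases. This completes the proof of Theorem 2.2.

For Theorem 2.4, use (A.4) with the loss $-\ell$. For every $\lambda$ near $\lambda_0$, the curve $\theta_{\lambda,0}$ minimizes the conditional expected loss. Thus $\rho_\lambda(h)=\frac12D_\lambda h^4+O(h^6)$, with $D_\lambda$ continuous and $D_{\lambda_0}=D$. For this loss $g=0$ and $G=\mathcal I$, so $B_{\lambda_0}=V/2$. Consequently,
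$$
2\{CV^*(h)-C_n^*\}=Dh^4+\frac V{Nh}+O(h^6)+o_p(1)\Big(h^4+\frac1{nh}\Big)
$$
uniformly in $h$. Rescaling by $N^{-1/5}$ as above gives the limit of $\hat h^*$, and (2.3) gives the optimality statement. ∎

### A.3 Proof of Theorem 2.3

In the MSIM, $g$, $G$, $\mathcal I$ and $\zeta$ are smooth functions of the value $\theta(z)$, and
$$
b=\frac{\kappa_2}2\Big\{\theta''+2\theta'f'/f+\mathcal I^{-1}\int q\,\nabla^2\psi_\theta[\theta',\theta']\,dy\Big\}. \tag{A.5}
$$
Thus $A$ and $B$ are continuous in the $C^2$ topology. Integration by parts gives
$$
A=\frac{\kappa_2}2\int\big\{\theta'^T\Gamma(\theta)\theta'\,fw+g(\theta)^T\theta'\,\chi\big\}\,dz,\qquad\chi=f'w-fw', \tag{A.6}
$$
for a smooth matrix function $\Gamma$. The function $\chi$ vanishes near the endpoints of $\mathcal Z$. It is not identically zero, since $w/f$ is not constant. Hence $\chi'(z_0)\ne0$ at some interior point $z_0$.

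**The function $g$ does not vanish on any open set.** Consider a region of parameters in which the variances have a fixed strict order. Near any point of this region, the posterior probabilities extend holomorphically in $\theta$ and are bounded uniformly in $y$. Indeed, the widest component dominates for large $|y|$, and continuity handles bounded $y$. So $g$ is real analytic on this connected region.

Now take unit variances and true means $\epsilon a_j$, where the $a_j$ are distinct, $\sum\pi_ja_j=0$ and $\sum\pi_ja_j^2=1$. With fitted means $ta_j$, we have $\hat y=t^2Y+O(t^3)$ and $\partial_t\hat y=2tY+O(t^2)$, up to polynomial factors in $Y$. Therefore
$$
\partial_tE(Y-\hat y)^2\big|_{t=\epsilon}=-4\epsilon+O(\epsilon^2),
$$
and $g\ne0$ at this point for small $\epsilon>0$. The point lies in the closure of every ordered region. Continuity and analyticity prove the claim.

**Density.** Suppose that $A$ vanishes on an open set of curves. Each of these curves then satisfies the Euler–Lagrange equation of (A.6). At $z_0$, that equation holds on an open set of values $(\theta,\theta',\theta'')$.

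The equation is polynomial in $(\theta',\theta'')$, so it also holds at $\theta'=\theta''=0$. There it reads $g(\theta)\chi'(z_0)=0$. This makes $g$ vanish on an open set, a contradiction.

**Both regimes occur.** Fix the proportions and variances, take $m_j=jM$, and let $M\to\infty$. Given $\mathcal C=j$, compare $\ell$ and $S$ with their complete-data versions $\log(\pi_j\phi_j)$ and $(Y-m_j)^2$, where $\phi_j$ is the $j$th normal density.

Their derivatives differ by at most $1-p_j$ times a polynomial in $M$ and $|Y-m_j|$. Since $p_i\phi_j\le C\sqrt{\phi_i\phi_j}$, these differences tend to zero in every $L^r$. It follows that $g\to0$, that $\zeta$ stays bounded, and that
$$
\tfrac12\operatorname{tr}(G\mathcal I^{-1})\to\sum_j\sigma_j^2>0.
$$

We can therefore choose a constant curve $\theta_0$ with $B>0$ and $g(\theta_0)\ne0$. For the curve $\theta_0+\epsilon\,g(\theta_0)\int^z\chi$, formula (A.6) gives
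$$
A=\frac{\kappa_2\epsilon}2\,\|g(\theta_0)\|^2\int\chi^2+O(\epsilon^2).
$$
Both signs occur for small $|\epsilon|$, and $B$ remains positive. ∎

### A.4 Proof of Theorem 3.1

**(a)** Fix a gap $\Delta\ne0$, and let $\psi_u=u\phi_1+(1-u)\phi_2$. We have $\partial_up_u=\phi_1\phi_2/\psi_u^2$. The derivative of (3.1) at $u=\pi$ is therefore
$$
g_\Delta(\pi)=2\Delta^2\int(2p_\pi-1)\frac{\phi_1\phi_2}{\psi_\pi}\,dy .
$$

Put $s=2\pi-1=\tanh t$, $X=\frac12\log(\phi_1/\phi_2)$ and $\tau=\Delta^2/(4\sigma^2)$. Then
$$
2p_\pi-1=\tanh(t+X),\qquad \frac{\phi_1\phi_2}{\psi_\pi}=\sqrt{\phi_1\phi_2}\,\frac{\cosh t}{\cosh(t+X)} .
$$
The function $e^{\tau/2}\sqrt{\phi_1\phi_2}$ is a density under which $X\sim N(0,\tau)$. Gaussian integration by parts, followed by symmetrization in $X$, gives
$$
\begin{aligned}
g_\Delta(\pi)&=8\sigma^2e^{-\tau/2}\,E\Big\{\frac{-X\operatorname{sech}X}{1+s\tanh X}\Big\}\\
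&=8\sigma^2e^{-\tau/2}\,E\Big\{X\tanh X\operatorname{sech}X\cdot\frac{s}{1-s^2\tanh^2X}\Big\}.
\end{aligned}
$$
Thus $g_\Delta$ has the sign of $\pi-\frac12$ and a strictly positive derivative. Also $g_0=0$. Since $P(\Delta\ne0)>0$ by (C2), the average $\gamma=Eg_\Delta$ has the same two properties. By independence, $g(z)=\gamma\{\pi(z)\}$.

Independence also gives
$$
E\{q(u;W)\mid Z=z\}=\{\pi(z)-u\}\,E\int\frac{(\phi_1-\phi_2)^2}{\psi_u}\,dy .
$$
Hence $b=\frac{\kappa_2}2(\pi''+2\pi'f'/f)$, and integration by parts yields
$$
A=\frac{\kappa_2}2\int\big\{-\gamma'(\pi)\pi'^2fw+\gamma(\pi)\pi'(f'w-fw')\big\}\,dz<0 . \tag{A.7}
$$

In the stated MSIM, only the proportion varies, and $\psi_\theta$ is linear in it. By (A.5), $b$ has the same proportion coordinate and no other nonzero coordinate. So (A.7) applies again.

**(b)** Put $M(u)=E\int\phi_1\phi_2/\psi_u\,dy$, where the expectation is over $\Delta$. This function is convex and symmetric about $\frac12$. Direct calculation gives
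$$
1-M(u)=u(1-u)\,E\int\frac{(\phi_1-\phi_2)^2}{\psi_u}\,dy>0,
$$
$$
E(p_u\mid Z=z)=\pi(z)+M(u)\{u-\pi(z)\}. \tag{A.8}
$$

The kernel averages below differ from their population values at $\lambda_0$ by $o_p(1)$, uniformly in $z$ and $h$. This follows from the bounds at the start of the Appendix. The indicator of $\mathcal Z$ is handled by bracketing it between Lipschitz functions that differ only within $n^{-2}$ of the endpoints.

*Local contraction.* We have $\partial_up_u\ge0$, and $\partial_u^2p_u$ is bounded for $u$ in compact subsets of $(0,1)$. The kernel average of $\partial_up_u$ at $u=\pi(Z_i)$ is $M\{\pi(z)\}+O(h)+o_p(1)$.

Hence there are $\eta>0$ and $\varrho<1$ such that, for small $\bar h$ and with probability tending to one,
$$
|\mathcal Mu(z)-\mathcal Mv(z)|\le\varrho\sup_{|z'-z|\le h}|u(z')-v(z')| \tag{A.9}
$$
whenever $u$ and $v$ are uniformly within $\eta$ of $\pi$. Since $\mathcal M\pi-\pi=O(h)+o_p(1)$, this band is invariant and contains a unique fixed point $\hat\pi_h$.

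*Convergence from the starting function.* The map $\mathcal M$ preserves order, so it suffices to consider the constant starts $\varepsilon$ and $1-\varepsilon$. Their iterates under (A.8) are smooth in $z$ and converge uniformly to $\pi$.

The map $\mathcal M$ is Lipschitz on functions bounded away from $0$ and $1$. Any fixed number of its iterations therefore differs from the corresponding iterations of (A.8) by $O(h)+o_p(1)$. For small $\bar h$, both sequences enter the band. So every permitted start converges to $\hat\pi_h$.

*Bias of the limit.* Let $b^\circ=b/\{1-M(\pi)\}$ and $u_h=\pi+h^2b^\circ$. At distance more than $h$ from the endpoints of $\mathcal Z$, (A.8) gives
$$
\mathcal Mu_h=\pi+h^2b+h^2M(\pi)b^\circ+O(h^3)+o_p(1)=u_h+O(h^3)+o_p(1).
$$
Starting in the support of $w$, we can iterate (A.9) $\lfloor c/h\rfloor$ times without leaving this interior region. Consequently,
$$
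\hat\pi_h=\pi+h^2b^\circ+O(h^3)+o_p(1) \tag{A.10}
$$
uniformly in $h$ and on the support of $w$.

The uniform law of large numbers and a Taylor expansion now give
$$
CV(h)=E[w(Z)S\{\pi(Z);W\}]+A^\circ h^2+O(h^3)+o_p(1).
$$
Here $A^\circ$ is (A.7) with $\gamma/(1-M)$ in place of $\gamma$. Since $M$ is nondecreasing in $|u-\frac12|$, this function also has a positive derivative and the sign of $u-\frac12$. Hence $A^\circ<0$.

The comparison in Section A.2 gives $\hat h\ge\bar h/2$ with probability tending to one. Since $b^\circ w\not\equiv0$, (A.10) gives the lower bound on the error. ∎

### A.5 Proof of Theorem 4.1

The expansion in four moments below follows the literature on overfitted normal mixtures (Chen and Chen, 2003; Kasahara and Shimotsu, 2015; Ho and Nguyen, 2016).

Now $e\asymp h^2\asymp n^{-2/5}$. We may restrict the estimated index to lie within $n^{-1/2}\log n$ of $\alpha$. At each $z$, standardize the response by $m(z)$ and $\sigma(z)$, so that the true density is the standard normal density $\phi$.

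Let $\mathbb P_z$ be the normalized kernel average over the training data, and let $H_r$ be the probabilists' Hermite polynomials. Then $\bar H_r=\mathbb P_zH_r\prec e$ for every $r\ge1$.

**Step 1: four moments control the mixture.** For a standardized two-component mixture, put
$$
\rho=\max_j\{|m_j|,\ |\sigma_j^2-1|^{1/2}\},\qquad c_r=\frac1{r!}\int H_r\psi_\theta,\qquad|c|=\max_{1\le r\le4}|c_r| .
$$
Write $\omega=\pi(1-\pi)$, $\Delta=m_1-m_2$ and $\eta=\sigma_1^2-\sigma_2^2$. The third and fourth cumulants are
$$
k_3=\omega\Delta\{3\eta+(1-2\pi)\Delta^2\},
$$
$$
k_4=\omega\{3\eta^2+6(1-2\pi)\Delta^2\eta+(1-6\omega)\Delta^4\}\ \ge\ -2\omega\Delta^4. \tag{A.11}
$$

If $k_3=0$ and $\Delta\ne0$, then $k_4=-\frac23\omega(1-\omega)\Delta^4\ne0$. If $\Delta=0$, then $k_4=3\omega\eta^2$. Thus $|c|=0$ forces $\rho=0$.

The coefficient $c_r$ is homogeneous of degree $r$ when $m_j$ has degree one and $\sigma_j^2-1$ has degree two. Compactness therefore gives
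$$
\rho^4\le C|c|,\qquad |c_r|\le C_r|c|^{5/4}\quad(r\ge5). \tag{A.12}
$$

**Step 2: the fit reproduces four sample moments.** The local likelihood is uniformly within $O_\prec(e)$ of $\int\phi\log\psi_\theta$. So the Kullback–Leibler divergence of the fit from $\phi$ is $O_\prec(e)$. On a compact parameter set, moment differences are bounded by a constant times the Hellinger distance. Hence $|\hat c|\prec e^{1/2}$ and $\hat\rho\prec e^{1/8}$.

For $\rho\le n^{-1/25}$ and $|y|\le\log n$, Taylor expansion in $\rho$ gives
$$
\psi_\theta(y)/\phi(y)=1+\sum_{r=1}^Rc_rH_r(y)+O(n^{-2})
$$
for a large fixed $R$. Expanding the logarithm and using (A.12), we obtain
$$
\mathbb P_z\log\frac{\psi_\theta}\phi=\sum_{r=1}^4\Big(c_r\bar H_r-\frac{r!}2c_r^2\Big)+O_\prec\{(|c|+e)^{9/4}\}. \tag{A.13}
$$

An equal-weight mixture with means $\bar m\pm a$ and variances $\bar v\pm v$ has $k_3=3av$ and $k_4=3v^2-2a^4$. Every pair $(k_3,k_4)$ is attained, with $a,v\to0$ as the pair tends to zero. So some admissible mixture has $c_r=\bar H_r/r!$ for all $r\le4$.

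Comparing the maximizer with this mixture in (A.13) gives
$$
\max_{r\le4}|\hat c_r-\bar H_r/r!|^2\prec(|\hat c|+e)^{9/4}.
$$
Since $|\hat c|\prec e^{1/2}$, it follows that $\hat c_r=\bar H_r/r!+O_\prec(e^{9/8})$ for $r\le4$. Therefore $\hat\rho\prec e^{1/4}$ and $\hat k_4=\bar H_4+O_\prec(e^{9/8})$. By (A.11), with probability tending to one,
$$
\hat\omega\hat\Delta^2\ge c\,e^{1/2}\quad\text{at every }z\text{ with }\bar H_4(z)\le-e . \tag{A.14}
$$

**Step 3: the gain in the criterion.** We have $\log(\phi_1/\phi_2)=\Delta y+O\{\rho^2(1+y^2)\}$. At the standardized test responses, this gives
$$
\hat y=\hat c_1+\hat\Delta(\hat p_1-\hat\pi)=\hat\omega\hat\Delta^2y+O_\prec(e^{3/4}).
$$
The standardized predictions used in $CV_0$ and $CV_1$ are $O_\prec(e)$. Write $Z_t$ for the estimated index. For $j=0,1$,
$$
CV_j-CV_2=\frac2n\sum_tw(Z_t)\,(\hat\omega\hat\Delta^2)(Z_t)\,\{Y_t-m(Z_t)\}^2+O_\prec(e^{3/4}).
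$$

Every summand is nonnegative, so we may keep only one fold. By (A.14) and Chebyshev's inequality conditional on its training data,
$$
CV_j-CV_2\ge c\,e^{1/2}\Big[\int w\sigma^2f\,1\{\bar H_4(z)\le-e\}\,dz+o_p(1)\Big]. \tag{A.15}
$$

Replace the estimated index by $\alpha$ in the kernel sum defining $\bar H_4$. This changes its mean by $O(n^{-1/2}\log n)$. Since $K$ is Lipschitz, it changes the centered part by $O_\prec(e\,n^{-1/2}/h)$. Both changes are $o_p(e)$, and the denominator converges to $f(z)$ in either case.

By the central limit theorem, $\bar H_4(z)/e$ therefore converges to a normal variable with finite mean and variance $24\nu_0/f(z)$. The joint limit at two distinct points has independent coordinates. By dominated convergence, the integral in (A.15) has mean tending to a positive constant and variance tending to zero. Since $e^{1/2}\asymp n^{-1/5}$, the theorem follows. ∎
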